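# Directionally Biased Waves Create Topographic Maps without Retinal Labels in a Linearised Neural Field with Synaptic Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Retinal waves are usually credited with sharpening a topographic map that molecular labels have already laid down. The waves have a preferred direction, which the neural field theory of Gale, Rodger, Small and Eglen averages away. We prove that this direction can create the map. We study a linearised field on bounded sheets with short-range excitatory lateral connections, a shallow gradient of excitability in the target, and conservation of the synaptic weight of each cell. The effective learning kernel is assumed non-negative. This includes the symmetric plasticity window and excludes balanced spike-timing-dependent plasticity.

In the limit of small, statistically homogeneous waves we solve the development explicitly on every bounded time interval. In one dimension, with a symmetric window and a linear gradient, any non-zero mean wave velocity erases any continuous positive initial connectivity in finite time. It leaves an ordered map, which becomes arbitrarily precise as the rescaled gradient grows. Unbiased waves with the same equal-time correlations change nothing on this time scale. On a square, two epochs of waves, each biased along one axis and paired with a gradient along it, order both axes. Without lateral connections, the one-dimensional result holds for all later times and for discontinuous initial data. If the waves are also thin and mono-directional and the window is instantaneous, it holds for gradients of any size.

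## 1 Introduction

A topographic map joins two sheets of neurons so that neighbouring cells project to neighbouring cells. In the usual account of the retinotopic map, matched molecular gradients in the retina and its target decide where each axon goes, and waves of retinal activity sharpen the result [5]. Experiments suggest that the waves carry more than neighbourhood information. Mouse retinal waves are biased along the temporal–nasal axis, and the β2 knock-out, whose map is imprecise, lacks this bias [1, 16]. In the tadpole, visual motion in the natural direction refines the map while motion in the opposite direction does not, and axons that fire before their neighbours shift rostrally [11].

Gale, Rodger, Small and Eglen [8] combined Amari's neural field [2] with Robinson's plasticity rule [15] in order to predict how time-varying activity shapes a map. They regard the mono-directional wave as the most appropriate model of the input, but their analysis needs left- and right-moving waves in equal proportions. It also takes the connectivity to depend only on $x-y$, so that topography is present from the start. Two questions remain. What does a preferred direction do? Can waves produce order where there was none?

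The classical self-organising models [10, 17, 19] use equal-time correlations. They cannot distinguish a wave from its reverse, and they need a separate cue to fix the polarity of the map. Directed input is known to displace receptive fields [12] and, with spike-timing-dependent plasticity (STDP), to pattern them [3]. Emina and Kropff [7] recently derived Gaussian feed-forward weights for a moving stimulus on an effectively infinite line, and showed convergence from random weights by simulation. We know of no earlier theorem in which the direction of the waves orders a map.

We answer both questions for the linearised field of [8] on bounded sheets, with synaptic competition, a non-negative learning kernel and a shallow excitability gradient in the target. Theorem 3.1 gives the whole course of development in the limit of small waves. An ordering front enters at one edge of the retina and crosses it at a speed proportional to the mean wave velocity. In one dimension the initial connectivity is forgotten once the front has crossed. No retinal label is needed, and all retinal cells have the same firing statistics. Corollary 3.2 describes the resulting maps and gives an exact law for the arbor width. Theorems 3.3 and 3.4 remove the finite time horizon and the shallowness of the gradient in special cases.

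The mechanism is as follows. Under the Hebbian rule each synapse inherits weight from the synapses of nearby axons, and biased waves give this inheritance a direction. Traced backwards, all lines of inheritance end at one edge of the retina. Each step is amplified by the excitability of the post-synaptic cell, so excitable cells gain relatively more from axons far from that edge. Competition turns this advantage into a sorting of the axons. On an infinite line or a ring the uniform connectivity is stationary for every bias and gradient, so a translation-invariant analysis misses the effect.

Three ingredients have precedents. Sorting by graded affinity and competition is due to Prestige and Willshaw [14], who assumed a graded retinal label; here learning generates the label. The exponential change of variables in Theorem 3.4 is the imaginary gauge transformation of Hatano and Nelson [9]. The concentration of ancestry at an upstream boundary is known in population genetics [18]. Table 1 lists the main symbols.

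| Symbol | Description |
|---|---|
| $S$ | Feed-forward connectivity |
| $H$ | Plasticity window |
| $\mathcal C$ | Space-time correlation of the waves |
| $q$, $v$ | Effective learning kernel and its drift |
| $k$ | Excitability profile of the target |
| $\Psi$ | Chemoaffinity (may be zero) |
| $\alpha,\beta$ | Competitive decay rates |
| $\mathcal N$ | Two-sided normalisation |
| $\varepsilon$ | Size of a wave relative to the retina |

*Table 1: Symbols used throughout.*

## 2 Model

A retina with coordinate $y$ drives a target with coordinate $x$. Both are copies of $D=[0,1]^d$, where $d=1$ or $2$. We keep the linearised field and the Hebbian term of [8] and make three changes. The sheets are bounded, excitability varies across the target, and competition replaces the constant decay and the noise. All norms are supremum norms unless marked otherwise.

**Representation of Topography.** A *projection* is a bounded Borel function $S$ on $D\times D$ with $\inf S>0$ and

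$$\int_D S(x,y)\,dx=1\ \text{ for all }y,\qquad \int_D S(x,y)\,dy=1\ \text{ for all }x. \tag{2.1}$$

The arbor of axon $y$ is the probability density $S(\cdot,y)$. We write $p(y)$ for its mean and, when $d=1$, $\Omega(y)^2$ for its variance. A projection is topographic if $p$ is continuous and one-to-one, and refined if its arbors are narrow.

For each positive continuous $M$ on $D\times D$ there is exactly one projection of the form $a(x)b(y)M(x,y)$, and it is continuous [6, Proposition 1]. We denote it by $\mathcal N[M]$. Multiplying $M$ by a positive function of $x$ alone or of $y$ alone does not change $\mathcal N[M]$.

**Neural Field Theory.** Let $A$ and $u$ be the deviations of pre- and post-synaptic activity from baseline. The linearised field is

$$\tau\,\partial_t u=-\bigl(1-\varepsilon k(x)\bigr)u+wPu+\int_D S(x,y)A(y,t)\,dy. \tag{2.2}$$

Here $k$ is continuous, and cells with larger $k$ are less leaky and slower. The lateral strength is $w\in[0,1)$, and

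$$Pf(x)=\mathbb E f\bigl(\operatorname{fold}(x+\varepsilon\zeta)\bigr).$$

The random vector $\zeta$ has finite variance and a density that is even in each coordinate. The map $\operatorname{fold}$ reflects $\mathbb R^d$ onto $D$. Thus $P$ preserves constants and integrals.

**Input Stimulus.** The input is stationary in space and time, with

$$\langle A(y,t)A(y',t')\rangle=\varepsilon^{-d}\,\mathcal C\bigl((y-y')/\varepsilon,\;t-t'\bigr).$$

The main example is a Poisson superposition of packets $h((y-y_0)/\varepsilon-ct)$, where $h\ge0$ and the velocities $c$ are independent, identically distributed and bounded. In suitable units,

$$\mathcal C(\xi,s)=\mathbb E\,g(\xi-cs), \tag{2.3}$$

where $g$ is the autocorrelation of $h$, normalised to unit mass. Reversing each packet with probability $1/2$ removes the bias but leaves $\mathcal C(\xi,s)+\mathcal C(\xi,-s)$ unchanged. Correlations measured in symmetric time bins therefore cannot detect the bias.

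**Plasticity Windows.** The Hebbian term is $LS(x,y)=\int H(s)\langle u(x,t+s)A(y,t)\rangle\,ds$. Solving (2.2) gives

$$LS(x,y)=\int_{\mathbb R^d}\int_0^\infty q(\xi,\theta)\,\mathbf 1_D(y-\varepsilon\xi)\,\bigl[E_\theta S(\cdot,y-\varepsilon\xi)\bigr](x)\,d\theta\,d\xi, \tag{2.4}$$

where

$$E_\theta=e^{\theta(w(P-1)+\varepsilon k)},\qquad q(\xi,\theta)=e^{-(1-w)\theta}\int H(s)\,\mathcal C(\xi,\tau\theta-s)\,ds.$$

The variable $\theta$ is the lag of the response in units of $\tau$. Integrals against $q$ are always over $(\xi,\theta)$. We assume the following.

- **(A1)** $q\ge0$, and $\int(1+|\xi|^2)e^{\gamma_0\theta}q<\infty$ for some $\gamma_0>0$.
- **(A2)** $\int_0^\infty q(\xi,\theta)\,d\theta$ is bounded below by a positive constant near $\xi=0$.
- **(A3)** If $d=2$, then $q$ is even in $\xi_2$.

The *drift* is $v=\int\xi_1q$. For the packets (2.3),

$$v=\frac{H_0}{1-w}\Bigl(\frac{\tau}{1-w}-s_H\Bigr)\mathbb E c_1,\qquad H_0=\int H,\quad s_H=\frac1{H_0}\int sH(s)\,ds. \tag{2.5}$$

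For a symmetric window, $v\ne0$ exactly when $\mathbb Ec_1\ne0$. Reflecting $y_1$ if necessary, we take $v\ge0$.

The windows of [8] are $H(s)=A_+e^{-s/t_p}$ for $s\ge0$ and $H(s)=A_-e^{s/t_p}$ for $s<0$. With Gaussian packets, (A1) and (A2) hold whenever $A_+>0$ and $A_-\ge0$. Assumption (A3) holds if the packets are round and the velocity distribution is symmetric about the first axis.

Depression is also allowed. If $\mathcal C>0$ and $|\partial_s\log\mathcal C|\le\mu<1/t_p$, then $q>0$ provided that $A_+/(1+\mu t_p)>|A_-|/(1-\mu t_p)$. The balanced case $A_-=-A_+$ is excluded.

**Regularisation.** Synapses decay at rates set by their two parent cells:

$$\partial_TS=\varepsilon^{-1}LS+\bigl(\Psi(x,y)-\alpha(x,T)-\beta(y,T)\bigr)S. \tag{2.6}$$

The rates $\alpha$ and $\beta$ take the values that preserve (2.1); this is multiplicative normalisation on both sides. The continuous function $\Psi$ is a chemoaffinity, and $\Psi=0$ means that there are no retinal labels. The factor $\varepsilon^{-1}$ fixes the unit of the slow time $T$. We write $S_T=S(\cdot,\cdot,T)$.

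## 3 Analysis

Let $\phi_T(y)$ be the point obtained from $y$ by replacing $y_1$ with $\max(y_1-vT,0)$.

**Theorem 3.1 (development).** *Assume (A1)–(A3). There is a constant $\chi$, depending only on $q$ and positive when $v>0$, with the following property. Let $S_0$ be a continuous projection, let the initial projections $S_0^\varepsilon$ converge uniformly to $S_0$, and fix $T_1<\infty$. For small $\varepsilon$, equation (2.6) has a unique solution on $[0,T_1]$. As $\varepsilon\to0$ it converges, uniformly in $(x,y,T)$, to*

$$S^\star_T=\mathcal N\bigl[S_0(x,\phi_T(y))\,F_T(x,y)\bigr], \tag{3.1}$$

*where*

$$F_T(x,y)=\exp\Bigl\{\chi\,k(x)\min(y_1,vT)+\int_0^T\Psi(x,\phi_s(y))\,ds\Bigr\}.$$

For $\lambda>0$, let $\Pi_\lambda=\mathcal N[e^{\lambda xy}]$ on $[0,1]^2$.

**Corollary 3.2 (maps without retinal labels).** *In Theorem 3.1 let $\Psi=0$ and $K>0$.*

1. *If $v=0$, then $S_T^\star=S_0$ for all $T$.*
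2. *If $d=1$, $v>0$ and $k(x)=Kx$, then $S^\star_T=\Pi_{\chi K}$ for all $T\ge1/v$, whatever $S_0$ is. This projection has $p'>0$ and satisfies*
$$\Omega(y)^2=\frac{p'(y)}{\chi K},\qquad \iint(x-y)^2\,\Pi_{\chi K}\,dx\,dy\le\frac2{\chi K}. \tag{3.2}$$
3. *Let $d=2$ and $v>0$. Run one epoch of length at least $1/v$ with $k=Kx_1$. Then run a second such epoch with the two axes exchanged in both $q$ and $k$. Whatever $S_0$ is, the limiting projection is $\Pi_{\chi K}(x_1,y_1)\,\Pi_{\chi K}(x_2,y_2)$. Its map $p$ is a diffeomorphism onto its image, and the mean of $|x-y|^2$ is at most $4/(\chi K)$.*

The gradient in (2.2) has size $\varepsilon K$. Hence any prescribed precision is reached by choosing $K$ large and then $\varepsilon$ small, and the gradient used can be as shallow as we wish.

**Theorem 3.3 (permanence).** *Assume (A1) and (A2), with $d=1$, $w=0$ and $v>0$. Fix $m_0\in(0,1)$, $T_0>1/v$ and $\eta>0$. For all sufficiently small $\varepsilon$, every projection with $m_0\le S_0\le1/m_0$, continuous or not, generates a solution for all $T\ge0$, and*

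$$\|S_T-\mathcal N[F_{1/v}]\|\le\eta\qquad\text{for all }T\ge T_0.$$

The last result needs no small parameter. Take $d=1$, $w=0$, $\Psi=0$, a general leak $\gamma(x)$, an instantaneous window, and thin waves that all move to the right at speed $c$. After rescaling time the model becomes

$$\partial_TS=\int_0^y e^{-\gamma(x)(y-y')/c\tau}S(x,y')\,dy'-(\alpha+\beta)S. \tag{3.3}$$

**Theorem 3.4 (gradients of any size).** *For every positive continuous $\gamma$ and every continuous initial projection, (3.3) has a solution for all $T\ge0$. It converges uniformly to $\mathcal N[e^{-\gamma(x)y/c\tau}]$ as $T\to\infty$.*

### 3.1 Synaptic Dynamics

**Normalisation.** The first lemma shows that a projection is controlled by its form up to row and column factors.

**Lemma 3.5.** *Let $S$ be a projection.*

1. *If $S=a(x)b(y)M$ with $0<M_-\le M\le M_+$, then $(M_-/M_+)^2\le S\le(M_+/M_-)^2$.*
2. *If $S=a(x)b(y)\Pi e^{\vartheta}$, where $\Pi$ is a projection with $m\le\Pi\le1/m$ and $\|\vartheta\|\le\eta$, then $\|\log(S/\Pi)\|\le C_m\eta$.*

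*Proof.* In part 1, the ratio of $S(x,y)S(x',y')$ to $S(x,y')S(x',y)$ lies between $(M_-/M_+)^2$ and $(M_+/M_-)^2$. Multiply through by the denominator and integrate over $x'$ and $y'$.

For part 2 we use Birkhoff's contraction theorem [4, 6]. For such a $\Pi$ it gives

$$\operatorname{osc}\log\int\Pi(\cdot,y)b(y)\,dy\le\kappa\operatorname{osc}\log b,\qquad\kappa=\tanh\log(1/m)<1.$$

Since $1/a=\int\Pi b\,e^\vartheta dy$, we obtain $\operatorname{osc}\log a\le\kappa\operatorname{osc}\log b+2\eta$. The same holds with $a$ and $b$ exchanged. Hence $\operatorname{osc}\log(S/\Pi)\le6\eta/(1-\kappa)$. The projections have equal mass, so $\log(S/\Pi)$ is neither everywhere positive nor everywhere negative. This gives the bound. ∎

**Competition.** Set $\ell(y)=\int q\,\mathbf 1_D(y-\varepsilon\xi)$ and $\tilde\beta=\beta-\ell/\varepsilon$. Then (2.6) reads

$$\partial_TS=BS-(\alpha+\tilde\beta)S,\qquad BS=\varepsilon^{-1}(LS-\ell S)+\Psi S. \tag{3.4}$$

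The constraints (2.1) are preserved exactly when

$$\alpha+\int\tilde\beta S\,dy=f_1:=\int BS\,dy,\qquad \tilde\beta+\int\alpha S\,dx=f_2:=\int BS\,dx. \tag{3.5}$$

We remove the freedom to add a constant by requiring $\int\alpha=0$. Eliminating $\tilde\beta$ gives $(1-\mathcal T)\alpha=f_1-\int f_2S\,dy$, where $\mathcal T$ has the doubly stochastic kernel $\int S(x,y)S(x',y)\,dy$. The right side has mean zero. If $S\ge m$, this kernel is at least $m$, so $\mathcal T$ has norm at most $1-m$ on functions of mean zero. Thus (3.5) has a unique solution, and

$$\|\alpha\|+\|\tilde\beta\|\le C_m(\|f_1\|+\|f_2\|). \tag{3.6}$$

The solution is locally Lipschitz in $S$. So, for any bounded operator $B$, equation (3.4) is an ordinary differential equation on the projections. It has a unique local solution, which continues while $S$ stays bounded above and away from zero.

Although $B$ has norm of order $1/\varepsilon$, the rates stay bounded. For a function $f$ of $x$, and possibly of $y$, put

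$$\omega(f)=\sup\{|f(x,y)-f(x',y)|:\ |x-x'|\le\varepsilon^{1/4},\ y\in D\}.$$

**Lemma 3.6.** *Uniformly over projections with $m\le S\le1/m$, as $\varepsilon\to0$,*

$$\|\alpha\|+\|\tilde\beta\|\le C_m,\qquad\omega(\alpha)\le C_m\,\omega(S)+o(1).$$

*Proof.* Let $X_t$ be the lateral random walk with generator $w(P-1)$, started at $x$. Then

$$E_\theta f(x)=\mathbb E\bigl[e^{\varepsilon\int_0^\theta k(X_t)dt}f(X_\theta)\bigr]. \tag{3.7}$$

The walk is the fold of a centred random walk, and folding is 1-Lipschitz. Doob's inequality therefore gives

$$\mathbb P\Bigl(\sup_{t\le\theta}|X_t-x|>\varepsilon^{1/4}\Bigr)\le C\varepsilon^{3/2}\theta. \tag{3.8}$$

By (3.7), $E_\theta$ differs from $e^{\theta w(P-1)}$ by at most $\varepsilon\theta\|k\|e^{\varepsilon\theta\|k\|}$ in norm. The latter operator preserves integrals. Hence (2.1) and (A1) give $\|f_2\|\le C_m$.

For $f_1$, define

$$\sigma_\xi(x)=\varepsilon^{-1}\int_{\{y\in D:\ y+\varepsilon\xi\notin D\}}S(x,y)\,dy.$$

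The region of integration has measure at most $2\varepsilon|\xi|$. So $\|\sigma_\xi\|\le2|\xi|\,\|S\|$ and $\omega(\sigma_\xi)\le2|\xi|\,\omega(S)$. Substituting $y'=y-\varepsilon\xi$ in (2.4) and using (2.1), we find

$$f_1=\int q\,\Bigl[\frac{E_\theta1-1}{\varepsilon}-E_\theta\sigma_\xi+\sigma_{-\xi}\Bigr]+\int\Psi S\,dy.$$

Thus $\|f_1\|\le C_m$, and (3.6) proves the first claim.

For each fixed $\theta$, (3.7) and (3.8) show that $\varepsilon^{-1}(E_\theta1-1)\to\theta k$ uniformly. They also give $\|E_\theta\sigma_\xi-\sigma_\xi\|\le\omega(\sigma_\xi)+o(1)\|\sigma_\xi\|$. The error terms are dominated using (A1), so $\omega(f_1)\le C\omega(S)+o(1)$. The second claim now follows from $\alpha=f_1-\int\tilde\beta S\,dy$. ∎

**Lines of Inheritance.** We define a Markov process $(Y_T,\Lambda_T)$ started at $(y,0)$. Proposals $(\xi,\theta)$ arrive as a Poisson process of intensity $\varepsilon^{-1}q$. A proposal is accepted if $Y-\varepsilon\xi\in D$. In that case $Y$ moves to $Y-\varepsilon\xi$ and $\Lambda$ increases by $\varepsilon\theta$. Thus $Y$ traces the ancestry of a synapse, and $\Lambda$ is the rescaled lag accumulated along it. The next two lemmas are proved in Appendix A.

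**Lemma 3.7.** *There are constants $\bar V$ and $\chi$, depending only on $q$, with $\chi>0$ when $v>0$, such that*

$$\mathbb E|Y_T-\phi_T(y)|^2\to0,\qquad\mathbb E\bigl|\Lambda_T-\bar VT-\chi\min(y_1,vT)\bigr|\to0$$

*as $\varepsilon\to0$, uniformly in $y\in D$ and $T\le T_1$. For each $\lambda$, $\mathbb Ee^{\lambda\Lambda_{T_1}}$ is bounded uniformly in $y$ and small $\varepsilon$.*

**Lemma 3.8.** *Let $d=1$ and $v>0$. There is a probability measure $\pi$ on $[0,\infty)$ with the following property. If $\delta>0$ and the starting points tend to $0$ with $\varepsilon$, then the law of $Y_\delta/\varepsilon$ tends to $\pi$ in total variation.*

**Proof of Theorem 3.1.** By Lemma 3.5(1), we can choose $m$ with $2m\le S^\star_T\le1/(2m)$ for all $T\le T_1$. Let $[0,T_\varepsilon]$ be the largest subinterval of $[0,T_1]$ starting at $0$ on which the solution exists and satisfies $m\le S\le1/m$. All estimates below are uniform on this interval. Lemma 3.6 bounds $\alpha$ and $\tilde\beta$ there.

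Take the lateral walk $X$ independent of $(Y,\Lambda)$, and put $\hat X_s=X_{\Lambda_s/\varepsilon}$. Regarding $\alpha$ and $\tilde\beta$ as given, we have the Feynman–Kac formula

$$S_T(x,y)=\mathbb E\Bigl[\Gamma\,S_0^\varepsilon(\hat X_T,Y_T)\exp\Bigl\{\varepsilon\int_0^{\Lambda_T/\varepsilon}k(X_t)\,dt+\int_0^T\bigl(\Psi(\hat X_s,Y_s)-\alpha(\hat X_s,T-s)\bigr)ds\Bigr\}\Bigr], \tag{3.9}$$

where

$$\Gamma=\exp\Bigl\{-\int_0^T\tilde\beta(Y_s,T-s)\,ds\Bigr\}.$$

To verify (3.9), condition on the first accepted proposal and use (3.7). The right side then satisfies the Duhamel form of (3.4), which has only one bounded solution. The weight $\Gamma$ is bounded above and below, and it does not depend on $x$.

We first remove the lateral walk. Since $\mathbb E\Lambda_T\le C$, (3.8) shows that $X$ stays within $\varepsilon^{1/4}$ of $x$ up to time $\Lambda_T/\varepsilon$, except with probability $O(\varepsilon^{1/2})$. The integrand in (3.9) is at most $Ce^{\|k\|\Lambda_T}$, which is bounded in $L^2$. Define

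$$\bar S_T(x,y)=e^{-\int_0^T\alpha(x,s)ds}\;\mathbb E\Bigl[\Gamma\,S_0(x,Y_T)\exp\Bigl\{k(x)\Lambda_T+\int_0^T\Psi(x,Y_s)\,ds\Bigr\}\Bigr]. \tag{3.10}$$

Uniform continuity of $k$, $\Psi$ and $S_0$ gives

$$\|S_T-\bar S_T\|+\omega(\bar S_T)\le C\int_0^T\omega(\alpha(\cdot,s))\,ds+o(1).$$

Combining this with Lemma 3.6,

$$\omega(\alpha(\cdot,T))\le C\int_0^T\omega(\alpha(\cdot,s))\,ds+o(1).$$

By Gronwall's inequality, $\omega(\alpha)=o(1)$. Hence $S_T=\bar S_T+o(1)$.

Next, Lemma 3.7 shows that the factor multiplying $\Gamma$ in (3.10) converges in $L^1$ to the constant $e^{k(x)\bar VT}S_0(x,\phi_T(y))F_T(x,y)$. Since $\Gamma$ is bounded above and below,

$$S_T(x,y)=a(x)\,b(y)\,S_0(x,\phi_T(y))\,F_T(x,y)\,e^{o(1)},$$

with $a(x)=\exp\{k(x)\bar VT-\int_0^T\alpha(x,s)\,ds\}$ and $b(y)=\mathbb E\Gamma$. Lemma 3.5(2) now gives $S_T=S_T^\star e^{o(1)}$ on $[0,T_\varepsilon]$. For small $\varepsilon$ the bounds $m\le S\le1/m$ are therefore strict at $T_\varepsilon$, which forces $T_\varepsilon=T_1$. ∎

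### 3.2 Final Organisation

**Proof of Corollary 3.2.** Part 1 is immediate from (3.1).

In part 2, $\phi_T\equiv0$ for $T\ge1/v$. So $S_0$ enters (3.1) only through a function of $x$, and $S_T^\star=\Pi_\lambda$ with $\lambda=\chi K$. Write $\Pi_\lambda=a(x)e^{\lambda xy}/Z(y)$, where $Z(y)=\int a(x)e^{\lambda xy}dx$. Differentiating $\log Z$ twice gives $p'=\lambda\Omega^2>0$. Therefore $\int\Omega^2dy=(p(1)-p(0))/\lambda\le1/\lambda$.

Let $(x,y)$ have density $\Pi_\lambda$. Then

$$\mathbb E(x-y)^2=\mathbb E(x-p(y))^2+\mathbb E(p(y)-y)^2.$$

Both $x$ and $y$ are uniform and $p$ is increasing, so the rearrangement inequality gives $\mathbb E[p(y)x]\le\mathbb E[p(y)y]$. The second term on the right is thus at most the first, which equals $\int\Omega^2dy$. This proves (3.2).

In part 3, the first epoch gives uniform convergence to the continuous projection

$$S^{(1)}=\mathcal N\bigl[S_0(x,(0,y_2))\,e^{\lambda x_1y_1}\bigr].$$

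Theorem 3.1 therefore applies again, and the second epoch gives

$$\mathcal N\bigl[S^{(1)}(x,(y_1,0))\,e^{\lambda x_2y_2}\bigr]=\mathcal N\bigl[e^{\lambda(x_1y_1+x_2y_2)}\bigr].$$

By uniqueness of the normalisation this is the stated product. The remaining claims follow from part 2. ∎

**Proof of Theorem 3.3.** For $T\ge1/v$, the ratio $F_T/F_{1/v}$ depends only on $x$. So $S_\infty:=\mathcal N[F_T]$ does not depend on such $T$. Decreasing $m_0$ and $\eta$ if necessary, we may assume that every projection within $\eta$ of $S_\infty$ lies between $m_0$ and $1/m_0$.

We first work on $[0,2T_0]$. Because $w=0$, formula (3.10) equals $S_T$ exactly, with no continuity assumption on $S_0$. As long as $m\le S\le1/m$, Lemmas 3.6 and 3.7 give

$$S_T(x,y)=a(x)\,F_T(x,y)\,\mathbb E[\Gamma S_0(x,Y_T)]\,e^{o(1)}, \tag{3.11}$$

uniformly over the allowed $S_0$. The ratio $\mathbb E[\Gamma S_0(x,Y_T)]/\mathbb E\Gamma$ lies in $[m_0,1/m_0]$. By Lemma 3.5(1), for small $\varepsilon$ the solution is therefore bounded above and below by constants that do not depend on $m$. Choose $m$ so that these constants lie strictly inside $(m,1/m)$. Then the solution exists, and (3.11) holds, on all of $[0,2T_0]$.

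Now let $T\in[T_0,2T_0]$ and $0<\delta<T_0-1/v$. By Lemma 3.7, $Y_{T-\delta}\to0$ in probability. By Lemma 3.8, the conditional expectation of $S_0(x,Y_T)$ given the path up to time $T-\delta$ differs by $o(1)$ in $L^1$ from

$$\sigma(x)=\int S_0\bigl(x,\min(\varepsilon z,1)\bigr)\,\pi(dz).$$

The last $\delta$ units of time change $\Gamma$ by a factor $e^{O(\delta)}$. Hence

$$\mathbb E[\Gamma S_0(x,Y_T)]=\sigma(x)\,\mathbb E[\Gamma]\,e^{O(\delta)+o(1)}.$$

Insert this in (3.11) and apply Lemma 3.5(2). Choosing $\delta$ and then $\varepsilon$ small gives $\|S_T-S_\infty\|\le\eta$ on $[T_0,2T_0]$, for every allowed $S_0$. In particular $S_{T_0}$ is again an allowed initial projection. The equation is autonomous, so induction completes the proof. ∎

**Proof of Theorem 3.4.** Put $R=Se^{\gamma(x)y/c\tau}$. Then

$$\partial_TR=\int_0^yR(x,y')\,dy'-(\alpha+\beta)R,$$

so all post-synaptic cells obey the same equation, apart from $\alpha$. Compare cell $x$ with cell $0$ by setting

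$$\rho_x(y,T)=\frac{R(x,y,T)}{R(0,y,T)}\exp\int_0^T\bigl(\alpha(x,s)-\alpha(0,s)\bigr)ds.$$

Both competitive rates cancel, and

$$\partial_T\rho_x(y)=\int_0^y\frac{R(0,y',T)}{R(0,y,T)}\bigl(\rho_x(y')-\rho_x(y)\bigr)dy'. \tag{3.12}$$

Thus $\rho_x(y,T)=\mathbb E\rho_x(Z_T,0)$, where $Z$ starts at $y$ and jumps only to the left, with the rates in (3.12) read in reversed time. In particular, $\rho_x$ stays within its initial bounds.

We have $S=a(x)b(y)\rho_x(y,T)e^{-\gamma(x)y/c\tau}$. By Lemma 3.5(1), $S$ is bounded above and below uniformly in time. The solution is therefore global, and the rates in (3.12) are at least some $\kappa_0>0$.

While $Z>\delta$, it jumps into $[0,\delta]$ at rate at least $\kappa_0\delta$, and it never returns. So $\mathbb P(Z_T>\delta)\le e^{-\kappa_0\delta T}$. By uniform continuity of the initial data, $\rho_x(y,T)\to\rho_x(0,0)$ uniformly in $x$ and $y$. The limit depends only on $x$, and Lemma 3.5(2) finishes the proof. ∎

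## 4 Discussion

Gale et al. suggested that activity, more than the initial cues, dictates the final organisation, and that a single correlation function is too poor a summary of the waves [8]. Corollary 3.2 establishes both statements in the present model. Two wave ensembles can have the same correlations in every symmetric time bin, while one builds a map and the other leaves the connectivity as it found it.

**Organisation.** With a symmetric window, the axons that fire first go to the leakiest and fastest cells. The tadpole tectum matures from rostral to caudal, and its caudal synapses are dominated by slow NMDA currents [20]. If this gradient acts like $k$, early axons should move rostrally, as observed in [11]. This identification is an interpretation that has not been tested.

The theory also shows how direction interacts with molecular cues. Take $d=1$, $k=Kx$ and $\Psi=\lambda xy$. For $T\ge1/v$, Theorem 3.1 gives

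$$\partial_x\partial_y\log S^\star_T=\chi K+\frac{\lambda y}{v}.$$

With the waves reversed it gives $-\chi K+\lambda(1-y)/v$. One direction reinforces the molecular order. The other opposes it, and inverts it when $\chi K>\lambda/v$.

A molecular cue can also supply the second axis, in place of a second epoch. For $d=2$, $S_0=1$, $k=Kx_1$ and $\Psi=\lambda x_2y_2$, the limit at $T\ge1/v$ is $\Pi_{\chi K}(x_1,y_1)\,\Pi_{\lambda T}(x_2,y_2)$.

**Refinement.** By (3.2), the variance of an arbor equals the local magnification divided by $\chi K$. Formula (A.2) below shows that $\chi$ does not depend on the amplitude or frequency of the waves. It also shows that multiplying both their width and their speed by $\mu$ replaces $\chi$ by $\chi/\mu$. At a given magnification, wider and faster waves thus give wider arbors, in line with the numerical findings of [8].

Loss of bias has a separate effect. By time $T$ the waves have ordered only the band $y_1<vT$, and $v$ is proportional to the mean wave velocity. The β2 knock-out alters width, speed and bias together, so the model suggests that their effects be measured separately. We have not fitted data.

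**Future Directions.** The field is linearised, and the proofs use $q\ge0$. They do not cover balanced STDP, lateral inhibition or strongly nonlinear firing. Theorem 3.1 keeps $K$ and the time horizon fixed as $\varepsilon\to0$ and gives no rate. Permanence with lateral connections remains open. In two dimensions we assume small waves on a square, biased along an axis, and the two-epoch protocol is a mathematical construction. Curved retinas and long wave fronts of variable direction need a separate analysis of the lines of inheritance.

**Conclusion.** In a linearised neural field with competition and a non-negative learning kernel, the direction of the waves acts as a retinal label. Combined with a shallow gradient in the target, it determines the order, polarity and precision of the map along the wave axis.

## Appendix A

**Proof of Lemma 3.7.** Counting all proposals, accepted or not, gives

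$$\mathbb Ee^{\lambda\Lambda_T}\le\exp\Bigl\{T\varepsilon^{-1}\int(e^{\lambda\varepsilon\theta}-1)q\Bigr\}\qquad(\lambda\ge0).$$

By (A1), this is bounded for small $\varepsilon$.

Below, $o(1)$ is uniform in $y$ and $T\le T_1$, and the *drift* of a process is the time derivative of its compensator. We write $Y^1,Y^2$ for the coordinates of $Y$. Let $\mathcal R_i(y)$ be the set of proposals with $y_i-\varepsilon\xi_i\notin[0,1]$, and let $\mathcal R_2$ be empty if $d=1$.

Call a family of sets $\mathcal R(y)$ *negligible* if

$$\mathbb E\int_0^{T_1}\int_{\mathcal R(Y_s)}F\,q\,ds=o(1)$$

for every $q$-integrable $F\ge0$. It suffices to check this for $F=|\xi_i|$, for one value of $i$. Indeed, $F\le n|\xi_i|+F\mathbf 1_{\{F>n|\xi_i|\}}$, and the $q$-integral of the last term tends to zero as $n\to\infty$.

Let $\varphi(z)=z(1-z)$. If $z,a\in[0,1]$ and $z-\delta\notin[0,1]$, then

$$(z-\delta-a)^2-(z-a)^2\ge-\delta^2,\qquad\varphi(z)-\varphi(z-\delta)\ge|\delta|-\delta^2. \tag{A.1}$$

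For the first inequality, either the step moves away from $a$, or it passes over $a$ and then $|z-a|\le|\delta|$. For the second, assume by symmetry that $\delta>z$. The difference is then $\delta(1-2z+\delta)\ge\delta(1-\delta)$.

*Step 1: the transverse coordinate.* Let $d=2$. By (A3), $\xi_2$ has $q$-integral zero over the complement of $\mathcal R_1$. The accepted proposals are this complement with $\mathcal R_2\setminus\mathcal R_1$ removed. By (A.1), the drift of $(Y^2-y_2)^2$ is at most $C\varepsilon$, so

$$\mathbb E(Y^2_T-y_2)^2\le C\varepsilon T.$$

In the same way, the drift of $\varphi(Y^2)$ is at least $\int_{\mathcal R_2\setminus\mathcal R_1}|\xi_2|q-C\varepsilon$. The expected change in $\varphi(Y^2)$ is $O(\sqrt\varepsilon)$. Hence $\mathcal R_2\setminus\mathcal R_1$ is negligible.

*Step 2: the longitudinal coordinate.* Put $a_s=\max(y_1-vs,0)$. By (A.1), the drift of $(Y^1_s-a_s)^2$ is at most

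$$-2(Y^1_s-a_s)(v+\dot a_s)+C\varepsilon+2\int_{\mathcal R_2\setminus\mathcal R_1}|\xi_1|\,q.$$

The first term vanishes while $a_s>0$ and equals $-2vY^1_s\le0$ afterwards. With Step 1, this proves $\mathbb E|Y_T-\phi_T(y)|^2=o(1)$.

*Step 3: the lag when $v=0$.* The drift of $\varphi(Y^1)$ is at least

$$\int_{\mathcal R_1}|\xi_1|q-\int_{\mathcal R_2\setminus\mathcal R_1}|\xi_1|q-C\varepsilon.$$

By Step 2, the expected change in $\varphi(Y^1)$ is $o(1)$, so $\mathcal R_1$ is negligible too. Up to negligible terms the drift of $\Lambda$ is therefore $\int\theta q$. Its martingale part has variance $O(\varepsilon)$. The lemma follows with $\bar V=\int\theta q$ and $\chi=0$.

*Step 4: the edge layer when $v>0$.* Let $Z$ be the jump process on $[0,\infty)$ with generator

$$\mathcal G\psi(z)=\int_{\{\xi_1\le z\}}\bigl(\psi(z-\xi_1)-\psi(z)\bigr)q.$$

Define

$$U(z)=\int_{\{\xi_1\le z\}}\xi_1q,\qquad V(z)=\int_{\{\xi_1\le z\}}\theta q.$$

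These functions are continuous on the compact space $[0,\infty]$, and $U(\infty)=v$. The operator $\mathcal G$ extends to a bounded Markov generator on $C([0,\infty])$, with $\infty$ absorbing.

Start $Z$ at $0$. Then $0\le\mathbb EZ_t=-\mathbb E\int_0^tU(Z_s)\,ds$. Any weak limit point of the mean occupation measures is invariant and gives $U$ a non-positive integral. It is therefore not the point mass at $\infty$. Its normalised restriction to $[0,\infty)$ is an invariant probability $\pi$.

By (A2), $Z$ can reach every set of positive Lebesgue measure from every finite starting point. Hence $\pi$ is the only invariant probability on $[0,\infty)$, and it charges every such set. Applying invariance to $\min(z,n)$ and letting $n\to\infty$ gives $\pi(U)=0$, by dominated convergence. Set

$$\bar V=\pi(V),\qquad\chi=\frac{V(\infty)-\pi(V)}{v}. \tag{A.2}$$

We have $V\le V(\infty)$, and (A2) makes the inequality strict near $0$. Thus $\chi>0$.

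The function $R=V-\bar V-\chi U$ satisfies $R(\infty)=0$ and $\pi(R)=0$. It therefore has zero integral against every invariant probability on $[0,\infty]$. A signed measure that annihilates the range of $\mathcal G$ is invariant, and so are its positive and negative parts. Such a measure thus annihilates $R$. By the Hahn–Banach theorem, for each $\eta>0$ there is $\psi\in C([0,\infty])$ with

$$\|R+\mathcal G\psi\|\le\eta.$$

*Step 5: the lag when $v>0$.* By Step 2, $Y^1_s$ stays away from $1$ in probability at each time $s>0$. So the proposals rejected at the face $y_1=1$ are negligible. Consider

$$\Xi_s=\Lambda_s+\chi Y^1_s+\varepsilon\,\psi(Y^1_s/\varepsilon).$$

Up to negligible proposals, weighted by $\theta+\chi|\xi_1|+2\|\psi\|$, its drift is $V-\chi U+\mathcal G\psi$ evaluated at $Y^1_s/\varepsilon$. This lies within $\eta$ of $\bar V$. The martingale part of $\Xi$ has variance $O(\varepsilon)$. Hence

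$$\mathbb E\bigl|\Lambda_T-\bar VT-\chi(y_1-Y^1_T)\bigr|\le\eta T+o(1).$$

Since $\eta$ is arbitrary and $y_1-a_T=\min(y_1,vT)$, Step 2 completes the proof. ∎

**Proof of Lemma 3.8.** Take $Z$ and $\pi$ from Step 4, with $Z_0=y/\varepsilon$. Using the same proposals, $Y_s/\varepsilon=Z_{s/\varepsilon}$ until $Z$ first exceeds $1/\varepsilon$. The first inequality in (A.1) with $a=0$ also holds on the half-line, and gives $\mathcal G(z^2)\le-2vz+C\le C$. By the maximal inequality for non-negative supermartingales, the two processes separate before time $\delta$ with probability at most $y^2+C\varepsilon\delta=o(1)$.

It remains to show that the law of $Z_t$ tends to $\pi$ when $t\to\infty$ and $Z_0=o(t)$. Choose $z_0$ with $U\ge v/2$ on $[z_0,\infty)$. From $z$, the mean time to reach $[0,z_0]$ is at most $2z/v$.

Let $\nu$ be the uniform law on $[0,1]$. By (A2) there is $\kappa\in(0,1)$ such that, from every point of $[0,z_0]$, the law of $Z$ one time unit later dominates $\kappa\nu$. The mean position at that time is bounded. Repeating these trials gives a randomised stopping time $\sigma$ with $\mathbb E\sigma\le C(1+Z_0)$, such that $Z_\sigma$ has law $\nu$ and is independent of $\sigma$. Therefore

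$$\|\operatorname{Law}(Z_t)-\pi\|_{TV}\le\mathbb P(\sigma>t/2)+\|\nu e^{t\mathcal G/2}-\pi\|_{TV}.$$

The first term is $o(1)$ by Markov's inequality. For the second, an irreducible aperiodic Markov chain with invariant probability $\pi$ converges to $\pi$ in total variation from $\pi$-almost every starting point [13, Chapter 13]. Apply this to $Z$ at integer times. Since $\nu$ is absolutely continuous with respect to $\pi$, and the distance to $\pi$ does not increase with time, the second term tends to zero. ∎
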